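# The Cost of Differential Privacy Can Be Arbitrary in Nearly Aligned Linear-Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiu and Hale showed that privatizing references in a linear-quadratic (LQ) dynamic game cannot help any agent when all objectives are convex. We study their other mechanism, Gaussian noise on state reports, with references set to zero. Consider $N\ge2$ agents whose positive definite weights lie within a factor $1\pm\eta$ of nominal weights, and whose actuators have authority at most $g$. Coupled dynamics and any state dimension are allowed. If $N\eta^2g\ge4$, we show that all agents' equilibrium costs can uniformly approximate any positive continuous function of the noise levels on a cube, however contractive the dynamics are required to be. If $N\eta^2g>4$, each agent's cost of privacy can be prescribed separately, and every finite game arises, up to an additive constant, as a game of choosing noise levels. The constant $4$ is optimal. Below it, for sufficiently contractive dynamics, we bound the nominal cost from below under every causal mechanism combined with certainty-equivalent equilibrium control. The bound is exact to leading order in the contraction factor.

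## I. Introduction

Agents that coordinate through an untrusted cloud can protect their trajectories by adding noise to their reports [2], [3]. When the agents share one objective, more noise means a higher cost, and choosing a privacy level is a monotone tradeoff.

Chiu and Hale [1] extended this framework to LQ dynamic games and computed each agent's steady-state cost of privacy. They proved that reference noise has nonnegative cost under convex objectives, and that it can have negative cost for an agent whose state weight is not positive semidefinite. Both sign results assume that states are reported without noise. What survives of the cooperative tradeoff when states are privatized and the objectives are convex and almost identical?

It is classical that information can hurt strategic agents [4]–[6]. Bertschinger et al. [7] give local conditions under which degrading a channel helps every player. Ui and Yoshizawa [8] classify the welfare effects of information in symmetric one-shot Gaussian games, and Murayama [9] treats networks. Başar and Zhu [10] bound the price of anarchy in scalar LQ differential games.

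The question closest to ours is that of Lehrer and Rosenberg [11], who ask which functions of an information partition are values of zero-sum Bayesian games. We ask it for convex, nearly cooperative LQ games in which the only variables are $N$ noise levels. The answer depends on the dynamics. In a one-shot game with a public Gaussian report and nonnegative quadratic costs, doubling a noise variance changes each cost by a factor of at most two (Sec. V).

We prove three results, in terms of the index $\chi:=N\eta^2g/4$.

1. For $\chi\ge1$, the equilibrium costs can approximate any positive continuous function of bounded noise levels (Thm. 1).
2. When authority is unrestricted, the only constraint on continuous limits of costs is $(1-\eta)J^i\le(1+\eta)J^j$ (Cor. 1). For $\chi>1$, the competitive choice of noise levels, which [1] proposes as future work, can be any finite game (Cor. 2).
3. For $\chi<1$ and a small contraction factor $a$, the largest fraction of the nominal cost that privacy can save under certainty-equivalent play is $(\Lambda(\chi)-1)a^2+O(a^4)$. Here $\Lambda$ is explicit and diverges at $\chi=1$ (Thms. 2 and 3).

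The first two results use coupled dynamics and correlated process noise, as [1] permits. The state dimension depends on the target and the accuracy.

### A. Notation

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The all-ones vector is $\mathbf 1$, and $e_1=(1,0,0)$.

## II. Preliminaries

### A. Private LQG Games and Their Equilibria

We use the model of [1] with identity output matrices and zero, unprivatized references. Agent $i\in[N]$ holds the block $x_t^i$ of the state and reports $y^i_t$, where
$$x_{t+1}=Ax_t+\sum_jB^ju_t^j+w_t,\qquad y_t^i=x_t^i+\sigma_iv_t^i. \tag{1}$$
The initial state, the $w_t\sim\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$, and the $v_t^i\sim\mathcal N(0,I)$ are independent Gaussians. For a fixed adjacency radius and $\delta^i$, the calibration in [1, Prop. 1] is a decreasing bijection between $\sigma_i>0$ and the privacy parameter $\epsilon^i>0$. The value $\sigma_i=0$ means no privacy.

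Agent $i$ minimizes the long-run average of $\mathbb E[x_t^\top Q^ix_t+u_t^\top R^iu_t]$, where $R^i=\mathrm{diag}\{R^{i1},\dots,R^{iN}\}$. Let $B=[B^1\cdots B^N]$. Starting from $Z^i_{T+1}=Q^i$, define $u=L_tx$ by
$$R^{jj}u^j+B^{j\top}Z^j_{t+1}(Ax+Bu)=0,\qquad j\in[N], \tag{2}$$
and set
$$Z_t^i=Q^i+L_t^\top R^iL_t+(A+BL_t)^\top Z^i_{t+1}(A+BL_t). \tag{3}$$

Call the game *regular* if (2) is uniquely solvable at every step and $(L_t,Z^i_t)\to(L,Z^i)$ as $t\to-\infty$. This is assumed in [1]. The cloud knows all past reports and controls. The feedback Nash equilibrium of [1, Sec. III] is $u_t=L\hat x_t$, where $\hat x_t$ is the conditional mean of $x_t$ given the cloud's information.

We write $J^i(\sigma)$ for Agent $i$'s equilibrium cost and call $\sigma\mapsto(J^i(\sigma))_i$ the *cost profile*. The *cost of privacy* is $J^i(\sigma)-J^i(0)$.

### B. Alignment, Authority and Contraction

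**Definition 1.** Fix $N\ge2$, $\eta,a\in(0,1)$ and $g>0$. The class $\mathcal C(\eta,g,a)$ consists of the regular games, equipped with nominal weights $Q\succ0$ and $R:=\mathrm{diag}\{R^{11},\dots,R^{NN}\}\succ0$, such that for all $i$:
$$(1-\eta)Q\preceq Q^i\preceq(1+\eta)Q,\qquad(1-\eta)R\preceq R^i\preceq(1+\eta)R, \tag{4}$$
$$B^{i\top}QB^i\preceq gR^{ii},\qquad A^\top QA\preceq a^2Q. \tag{5}$$

The authority $g$ and the contraction factor $a$ are coordinate-free versions of the quantities $\hat\sigma_B^2\hat\sigma_Q/\hat\mu_R$ and $\sigma_A$ in [1, Thm. 2].

The *nominal cost* $J$ evaluates the same play with weights $(Q,R)$. Let $Z_t$ solve (3) with these weights, the same gains $L_t$, and $Z_{T+1}=Q$. By (4) and induction,
$$(1-\eta)J\le J^i\le(1+\eta)J,\qquad(1-\eta)Z_t\preceq Z^i_t\preceq(1+\eta)Z_t. \tag{6}$$

### C. The Cost Formula

A *causal mechanism* produces its report at time $t$ from $x_0,\dots,x_t$ and randomness independent of $(x_0,w)$. It may be nonlinear and have memory. The following standard identity contains the output-noise part of [1, Thm. 1].

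**Lemma 1.** For a game in $\mathcal C(\eta,g,a)$, the matrices $Z_t$ have a limit $Z$. Under any causal mechanism with $u_t=L\hat x_t$, put
$$\check x_t=x_t-\hat x_t,\qquad C_t=\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t],\qquad V_t=\mathbb E[x_t^\top Zx_t].$$
Then
$$C_t+V_{t+1}-V_t=\mathrm{tr}(Z\Sigma_w)+\mathbb E[\check x_t^\top(Q+A^\top ZA-Z)\check x_t]. \tag{7}$$
In particular, $J(0)=\mathrm{tr}(Z\Sigma_w)$. Under (1), with steady-state prior and posterior Kalman covariances $\Sigma$ and $\bar\Sigma$,
$$J^i(\sigma)=\mathrm{tr}(Q^i\bar\Sigma)+\mathrm{tr}\big(Z^i(\Sigma-\bar\Sigma)\big). \tag{8}$$

*Proof.* See App. A. ∎

## III. Which Costs of Privacy Can Occur?

### A. Realizing Arbitrary Cost Profiles

Fix $S>0$ and let $\Omega=[0,S]^N$.

**Theorem 1.** Suppose $\chi=N\eta^2g/4\ge1$. There is $\kappa=\kappa(N,\eta,g)\ge1$ with the following property. For every $a\in(0,1)$, every continuous $f:\Omega\to(0,\infty)^N$ satisfying $f^i\le\kappa f^j$ for all $i,j$ is a uniform limit on $\Omega$ of cost profiles of games in $\mathcal C(\eta,g,a)$.

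Moreover, $\kappa>1$ if $\chi>1$, and $\kappa\to(1+\eta)/(1-\eta)$ as $g\to\infty$.

For instance, every agent's cost can be near $1$ outside a small neighborhood of a prescribed noise vector and near $0$ at its center.

The proof uses three lemmas. The first arranges for the agents to pull against one another so that their equilibrium efforts greatly amplify a scalar signal.

**Lemma 2.** If $\chi\ge1$, there is $\kappa\ge1$, with the last two properties in Thm. 1, for which the following holds. For each $m\in[1,\kappa]^N$ there are $b_j\in\mathbb R^3$ and symmetric $P^j\in\mathbb R^{3\times3}$ such that, with $\bar b=\sum_jb_j$,
$$|b_j|^2=g,\qquad\|P^j-I\|\le\eta,\qquad b_j^\top P^j\bar b=-1, \tag{9}$$
and $(\bar b^\top P^j\bar b+N)_{j}$ is a positive multiple of $m$.

*Proof.* See App. B. ∎

We will let one agent cancel the predictable part of the signal a step in advance. What gets amplified is then the revision of the cloud's forecast, whose variance need not be monotone in the noise.

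**Definition 2.** A *forecasting problem* consists of vectors $\xi$ and $\zeta=D\xi+w$ and a target $s=\ell^\top\zeta$ with $\ell\ne0$. Here $\xi$ and $w$ are independent, centered, nondegenerate Gaussians. Each coordinate is held by one agent, and each agent holds at least one.

Let $Y$ and $Y'$ be the reports of $\xi$ and $\zeta$, in which each coordinate held by Agent $i$ receives independent $\mathcal N(0,\sigma_i^2)$ noise. The *revision variance* is
$$\nu(\sigma)=\mathrm{Var}(s\mid Y)-\mathrm{Var}(s\mid Y,Y').$$

**Lemma 3.** Suppose $\chi\ge1$ and $a\in(0,1)$. For every revision variance $\nu$ and every $m\in[1,\kappa]^N$, the map $\sigma\mapsto\nu(\sigma)m$ is a uniform limit on $\Omega$ of cost profiles of games in $\mathcal C(\eta,g,a)$.

*Proof.* See App. C. ∎

**Lemma 4.** Every continuous $h:\Omega\to[0,\infty)$ is a uniform limit of nonnegative combinations of revision variances.

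*Proof.* See App. D. ∎

*Proof of Thm. 1.* Multiplying all weights by a positive constant preserves $\mathcal C(\eta,g,a)$ and scales the profile. The direct sum of two games in the class, with independent noises, is again in the class, and its profile is the sum of theirs. Hence the profiles form a convex cone.

By Lemmas 3 and 4, the closure of this cone contains $hm$ for every continuous $h\ge0$ and every $m\in[1,\kappa]^N$. Given $f$, the map $f/\min_if^i$ takes values in the cube $[1,\kappa]^N$. Multilinear interpolation writes it as a convex combination of the vertices with continuous weights. Thus $f=\sum_{m\in\{1,\kappa\}^N}h_m\,m$ with continuous $h_m\ge0$, so $f$ lies in the closure. ∎

### B. What Does Alignment Guarantee?

**Corollary 1.** Fix $\eta,a\in(0,1)$. A continuous $f:\Omega\to[0,\infty)^N$ is a uniform limit of cost profiles of games in $\bigcup_g\mathcal C(\eta,g,a)$ if and only if $(1-\eta)f^i\le(1+\eta)f^j$ for all $i,j$.

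*Proof.* Necessity follows from (6). Conversely, adding a small positive constant to every $f^i$ makes the inequalities strict. Since $\Omega$ is compact, Thm. 1 then applies for large $g$. ∎

**Corollary 2.** Suppose $\chi>1$ and $a\in(0,1)$.

(i) Every continuous $\Delta:\Omega\to\mathbb R^N$ with $\Delta(0)=0$ is a uniform limit of the costs of privacy of games in $\mathcal C(\eta,g,a)$.

(ii) Let $F\subset\Omega$ be finite, and let $f:F\to(0,\infty)^N$ satisfy $f^i<\kappa f^j$ for all $i,j$. Then some game in $\mathcal C(\eta,g,a)$ has $J^i=f^i$ on $F$ for all $i$.

*Proof.* For (i), apply Thm. 1 to $\Delta+M\mathbf 1$ with $M$ large.

For (ii), the restrictions of profiles to $F$ form a convex subset of $\mathbb R^{N\times F}$. Each table as in (ii) extends, by a partition of unity, to a function allowed in Thm. 1. These tables therefore form an open subset of the closure of that convex set. A finite-dimensional convex set has the same interior as its closure [12, Thm. 6.3]. ∎

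Suppose each agent publicly picks $\sigma_i$ from a finite menu and then incurs $J^i(\sigma)$. By (ii), every finite $N$-player game arises exactly in this way, once a large constant is added to all its costs. In particular, a pure equilibrium in privacy levels need not exist.

## IV. How Much Can Privacy Save Below the Threshold?

For $\chi\in[0,1)$, define
$$\Lambda(\chi)=\frac{1+c^2}{(1-c^4)^2},\qquad\text{where } c\in[0,1)\text{ solves } c+c^3=2\sqrt\chi. \tag{10}$$
Since $c^2(1+c^2)^2=4\chi$, this function is smooth. It satisfies $\Lambda\ge1$ and $\Lambda(\chi)=1+4\chi+O(\chi^2)$, and it diverges as $\chi\uparrow1$.

For a causal mechanism with $u_t=L\hat x_t$, let $\tilde J=\limsup_T\frac1T\sum_{t<T}C_t$ be its nominal cost.

**Theorem 2.** Suppose $\chi<1$, and suppose $z\in[1,1/\chi)$ satisfies
$$1+a^2z\,\Lambda(\chi z)\le z. \tag{11}$$
Then, for every game in $\mathcal C(\eta,g,a)$ and every causal mechanism with $u_t=L\hat x_t$,
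$$\tilde J\ge\frac{J(0)}{(1-a^2)z}.$$

By (6), the same bound holds for each agent with an extra factor $(1-\eta)/(1+\eta)$. The implicit function theorem gives solutions of (11), with equality, in two regimes:

- For fixed $\chi<1$ and small $a$, one can take $z=1+\Lambda(\chi)a^2+O(a^4)$. The conclusion of Thm. 1 then fails even for $f^1=\dots=f^N$, so its threshold is optimal.
- For fixed $a<1$ and small $\chi$, one can take $z=(1-a^2)^{-1}+O(\chi)$. Privacy then saves at most a fraction $O(N\eta^2g)$ of the nominal cost.

**Theorem 3.** Fix $N,\eta,g$ with $\chi<1$. As $a\to0$,
$$\inf\frac{\tilde J}{J(0)}=1-(\Lambda(\chi)-1)a^2+O(a^4),$$
where the infimum is over the games and mechanisms in Thm. 2. The same expansion holds if only the Gaussian mechanisms (1) are allowed.

Both theorems rest on a bound for a single stage.

**Lemma 5.** Let $W\succ0$, $(1-\eta)W\preceq W^j\preceq(1+\eta)W$ and $B^{j\top}WB^j\preceq g'R^{jj}$ for all $j$. Suppose $\chi':=N\eta^2g'/4<1$. If $x^+=x+Bu$ and $R^{jj}u^j+B^{j\top}W^jx^+=0$ for all $j$, then
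$$x^{+\top}Wx^++u^\top Ru\le\Lambda(\chi')\,x^\top Wx.$$

*Proof.* See App. E. ∎

*Proof of Thm. 2.* Write $\Lambda=\Lambda(\chi z)$. We have $Z_{T+1}=Q\preceq zQ$. If $Z_{t+1}\preceq zQ$, then (2), (5) and (6) allow us to apply Lemma 5 with $W=Z_{t+1}$ and $g'=zg$. This gives
$$Z_t\preceq Q+\Lambda A^\top Z_{t+1}A\preceq(1+a^2z\Lambda)Q\preceq zQ.$$
By induction these inequalities hold for all $t$, and hence in the limit. With $K=(1-a^2)z\ge1$, we obtain
$$Z-A^\top ZA\preceq\big(1+(\Lambda-1)a^2z\big)Q\preceq KQ.$$

Orthogonality of $\hat x_t$ and $\check x_t$ gives $\mathbb E[\check x_t^\top Q\check x_t]\le C_t$. Thus (7) yields $KC_t+V_{t+1}-V_t\ge J(0)$. Summing, and using $V_0\ge0$ and $V_T\le zC_T$,
$$K\sum_{t<T}C_t+zC_T\ge TJ(0).$$
If $\tilde J<\infty$, then $C_T$ is bounded along a subsequence. Dividing by $T$ along it gives $K\tilde J\ge J(0)$. ∎

*Proof of Thm. 3.* See App. F. ∎

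## V. A Numerical Example

Let $N=2$, and let $\xi^1,\xi^2,\omega_1,\omega_2$ be independent standard Gaussians. Agent 1 holds $\xi^1$ and the target $s=\lambda(\xi^1-\xi^2+\omega_1)$. Agent 2 holds $\xi^2$ and $\xi^1+\xi^2+\omega_2$. Put
$$\mu_i=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad V=1+\mu_1+\mu_2,\qquad H=\frac{(\mu_1-\mu_2)^2}{V+\sigma_2^2}.$$
Conditioning on Agent 2's second report and then on Agent 1's gives
$$\frac{\nu(\sigma)}{\nu(0)}=H+\frac{\lambda^2(V-H)^2}{\lambda^2(V-H)+\sigma_1^2}.$$

For any $\eta,a\in(0,1)$ and $g\ge2/\eta^2$, App. C produces seven-state games in which both ratios $J^i(\sigma)/J^i(0)$ converge to this function. For $\lambda=0.01$ it takes the following values.

| $(\sigma_1,\sigma_2)$ | $(0,0)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| Limiting cost ratio | $1$ | $0.00040$ | $0.02740$ | $0.00017$ |

Privacy increases from left to right. Each of the last two steps quadruples one noise variance. The first multiplies both costs by about $69$, and the second divides them by about $162$.

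A one-shot game cannot behave this way. Let $\theta\sim\mathcal N(0,W)$, with $W\succ0$, be reported publicly with noise covariance $\Sigma_v\succ0$. Suppose the controls are a fixed linear function of its conditional mean. A nonnegative quadratic cost then has expectation $\mathrm{tr}(Q_0P)+\mathrm{tr}(Z_0(W-P))$ for fixed $Q_0,Z_0\succeq0$, where
$$P=(W^{-1}+\Sigma_v^{-1})^{-1},\qquad W-P=W(W+\Sigma_v)^{-1}W.$$
If $\Sigma_v\preceq\Sigma_v'\preceq k\Sigma_v$, both matrices change by a factor of at most $k$ in the semidefinite order, and so does the cost.

## VI. Conclusion and Future Work

When $N\eta^2g\ge4$, convexity, contraction and alignment place no restriction on the shape of the continuous cost functions that can be approximated. When $N\eta^2g<4$ and the dynamics are sufficiently contractive, the gain from privacy is bounded, and we have found its leading-order value. We have not determined the critical value of $N\eta^2g$ at a fixed contraction factor, nor the smallest state dimension needed to approximate a given profile.

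## Appendix

### A. Proof of Lemma 1

The limit of (3) is a Lyapunov equation with $Q^i,Z^i\succ0$, so $A+BL$ is Schur stable. The affine maps $Z_{t+1}\mapsto Z_t$ therefore converge to a contraction in a suitable norm, and $Z_t$ converges to its fixed point $Z$.

The three terms of $x_{t+1}=(A+BL)\hat x_t+A\check x_t+w_t$ have vanishing cross moments. Hence
$$C_t+V_{t+1}=\mathbb E[\hat x_t^\top Z\hat x_t]+\mathbb E[\check x_t^\top(Q+A^\top ZA)\check x_t]+\mathrm{tr}(Z\Sigma_w).$$
Subtracting $V_t=\mathbb E[\hat x_t^\top Z\hat x_t]+\mathbb E[\check x_t^\top Z\check x_t]$ gives (7). The same computation applies to $(Q^i,R^i,Z^i)$.

Under (1), the errors have bounded covariance and $A+BL$ is stable, so $V_t$ is bounded. Averaging over $t$ and substituting $\Sigma=A\bar\Sigma A^\top+\Sigma_w$ gives the remaining claims. ∎

### B. Proof of Lemma 2

Let $n_j=(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$, so that $\sum_jn_j=0$. For $0<\alpha<\sqrt g$, put $\beta=\sqrt{g-\alpha^2}$ and
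$$b_j=(\alpha,\beta n_j),\qquad\text{so that}\qquad |b_j|^2=g,\quad\bar b=N\alpha e_1. \tag{12}$$

For any $v\in\mathbb R^3$ with $|v|\le\eta$, there is a symmetric $P$ with $Pe_1=e_1+v$ and $\|P-I\|\le\eta$. Indeed, for $v\neq0$ take $P=I+|v|U$, where $U$ is symmetric, orthogonal and maps $e_1$ to $v/|v|$.

Define
$$d(\gamma)=\frac{\alpha\gamma+1/(N\alpha)}{\beta},\qquad I_\alpha=\{\gamma:(\gamma-1)^2+d(\gamma)^2\le\eta^2\}.$$
If nonempty, $I_\alpha$ is an interval $[\gamma_-,\gamma_+]\subset[1-\eta,1+\eta]$. For $\gamma_j\in I_\alpha$, choose $P^j$ as above with $P^je_1=(\gamma_j,-d(\gamma_j)n_j)$. Then
$$b_j^\top P^j\bar b=N\alpha\big(\alpha\gamma_j-\beta d(\gamma_j)\big)=-1,\qquad\bar b^\top P^j\bar b+N=N(1+N\alpha^2\gamma_j).$$
We thus obtain a positive multiple of every $m\in[1,\kappa_\alpha]^N$, where
$$\kappa_\alpha=\frac{1+N\alpha^2\gamma_+}{1+N\alpha^2\gamma_-}.$$

First take $\alpha=N^{-1/2}$ and $\gamma=1-\eta^2/2$. Since $Ng\ge4/\eta^2$,
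$$d(\gamma)^2=\frac{(2-\eta^2/2)^2}{Ng-1}\le\eta^2-\frac{\eta^4}4.$$
So $\gamma\in I_\alpha$. If $\chi>1$, the inequality is strict and $\kappa_\alpha>1$.

Next take $\alpha=g^{1/4}$ and let $g\to\infty$. Then $d\to0$ uniformly on $[1-\eta,1+\eta]$ and $N\alpha^2\to\infty$, so $\kappa_\alpha\to(1+\eta)/(1-\eta)$.

Let $\kappa$ be the larger of these two values of $\kappa_\alpha$, using the second only when it is defined. ∎

### C. Proof of Lemma 3

*The game.* Take $b_j,P^j$ from Lemma 2 and $D,\ell$ from the forecasting problem. The state is $(\xi,\zeta,\phi)$, where Agent 1 holds $\phi\in\mathbb R^3$, and
$$\begin{aligned}
\xi_{t+1}&=w^\xi_t,\\
\zeta_{t+1}&=D\xi_t+ku_t^0+w_t^\zeta,\\
\phi_{t+1}&=\bar b\,\ell^\top\zeta_t+\textstyle\sum_{j=1}^Nb_ju^j_t+w^\phi_t.
\end{aligned}$$
The three noises are independent, with the laws of $\xi$, of $w$, and $\mathcal N(0,I)$. Agent $j$ chooses the scalar $u^j$, and Agent 1 also chooses the scalar $u^0$. For $r\in(1,2)$, set
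$$R^i=rI,\qquad Q^i=\mathrm{diag}\{q_1I,q_2I,P^i\},\qquad Q=\mathrm{diag}\{q_1I,q_2I,I\}.$$
Here $q_2=|\bar b|^2|\ell|^2/a^2$ and $q_1=1+q_2\|D\|^2/a^2$, and $k$ is the positive multiple of $\ell$ with $q_2|k|^2=g$. These choices do not depend on $r$, and (4) and (5) hold.

*The equilibrium.* Suppose
$$Z^i_{t+1}=\mathrm{diag}\{X^i_{t+1},\,q_2I+\mu_i\ell\ell^\top,\,P^i\},\qquad\mu_i\ge0,$$
as holds at the terminal time. Then (2) splits into two parts. One is the first-order condition of a strictly convex problem in $u^0$. The other, with $s=\ell^\top\zeta$, is
$$ru^j+b_j^\top P^j\Big(\bar bs+\sum_{l=1}^Nb_lu^l\Big)=0,\qquad j\in[N].$$
Its determinant is a monic polynomial in $r$, so it is nonzero for all $r>1$ sufficiently close to $1$. By (9), the unique solution is $u^j=s/(r-1)$.

The next noiseless value of $\phi$ is then $r\bar bs/(r-1)$. Hence $Z^i_t$ has the same block form, with $\mu_i$ replaced by
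$$M_i=\frac{r^2\,\bar b^\top P^i\bar b+Nr}{(r-1)^2}.$$
Its first block is given by
$$\xi^\top X_t^i\xi=q_1|\xi|^2+r(u^0)^2+q_2|D\xi+ku^0|^2+\mu_i\big(\ell^\top(D\xi+ku^0)\big)^2, \tag{13}$$
where $u^0$ minimizes (13) for $i=1$. This does not involve $X^i_{t+1}$. The recursion is therefore constant after two steps, with $\mu_i=M_i$, and the game is regular.

The trial value $u^0=-\ell^\top D\xi/\ell^\top k$ removes the last term of (13). So the limit $X^1$ is bounded as $r\downarrow1$. All terms of (13) are nonnegative, so $X^i\preceq\max\{1,M_i/M_1\}X^1$ is bounded as well.

*The cost.* The Kalman covariances equal those of the uncontrolled system. They do not depend on $r$, and for every $\sigma$ they are bounded by its stationary state covariance.

In that system, the triples $(\xi_t,\zeta_{t+1},\phi_{t+2})$, $t\ge1$, are independent of each other and of the remaining state variables. By time $t$, the only report on such a triple is that of $\xi_t$. Time $t+1$ adds the report of $\zeta_{t+1}$. Consequently
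$$\ell^\top(\Sigma-\bar\Sigma)_{\zeta\zeta}\,\ell=\nu(\sigma).$$
By (8), $J^i(\sigma)=M_i\nu(\sigma)+O(1)$ as $r\downarrow1$, uniformly in $\sigma$.

After all weights are multiplied by $(r-1)^2$, the costs converge uniformly to $(\bar b^\top P^i\bar b+N)\nu$. A further constant rescaling gives $\nu m$. ∎

### D. Proof of Lemma 4

Put
$$p_i=\frac1{1+\sigma_i^2},\qquad\bar p=\sum_ip_i,\qquad\tau(\sigma)=\frac1{\bar p}-\frac1N.$$
The function $\tau$ is continuous and nonnegative on $\Omega$, and vanishes only at $0$.

*Step 1: splitting the target.* We use additive secret sharing. Given a Gaussian target $s$, let Agent $i$ hold the share $s+n^i$, where $n\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/N)$ is independent of everything else. The average of the shares is $s$.

The reported shares equal $s\mathbf 1$ plus independent noise of covariance
$$\Gamma=\mathrm{diag}\{1+\sigma_i^2\}-\mathbf 1\mathbf 1^\top/N.$$
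For $\sigma\ne0$, the Sherman–Morrison formula gives $\mathbf 1^\top\Gamma^{-1}\mathbf 1=N\bar p/(N-\bar p)=1/\tau$. For $\sigma=0$, the shares reveal $s$. In both cases, these reports reduce a conditional variance $V>0$ of $s$ by
$$\frac{V^2}{V+\tau}. \tag{14}$$
Below, $s$ always contains fresh noise independent of $\xi$. Together with $n$, this makes the shares nondegenerate given $\xi$, as Def. 2 requires.

*Step 2: reduction to $h(0)=0$.* Take $D=0$ and a shared target of variance $V$. By (14), $\nu/V=V/(V+\tau)$. This function is at most $1$ and equals $1$ at the origin. As $V\downarrow0$, it tends to $0$ uniformly outside each neighborhood of the origin.

The negative part of $h-h(0)\nu/V$ therefore tends uniformly to $0$. Its positive part is continuous and vanishes at the origin. So it suffices to treat the case $h(0)=0$.

*Step 3: a dense family of error variances.* For $c\in(0,\infty)^N$, let Agent $i$ hold $\xi^i=\sqrt{c_i}\,\theta+\omega^i$, where $\theta$ and the $\omega^i$ are independent standard Gaussians. The variable $\rho=\mathbb E[\theta\mid\xi]$ is linear in $\xi$. By the law of total variance,
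$$\psi_c(\sigma):=\mathrm{Var}(\rho\mid Y)=\mathrm{Var}(\theta\mid Y)-\mathrm{Var}(\theta\mid\xi)=\frac1{1+c^\top p}-\frac1{1+c^\top\mathbf 1}.$$
In particular,
$$0\le\psi_c\le(\max_ic_i)(N-\bar p)\le(\max_ic_i)N^2\tau. \tag{15}$$

The functions $1/(1+c^\top p)$ span a dense subspace of $C(\Omega)$, by the usual duality argument for ridge functions (cf. [13]). Suppose a finite signed measure annihilates them all. Replacing $c$ by $tc$ and expanding in small $t>0$ shows that it annihilates every power of $c^\top p$. Since $c$ ranges over an open set, it annihilates every monomial in $p$. The map $\sigma\mapsto p$ is injective, so the measure is zero by the Stone–Weierstrass theorem.

Subtracting values at the origin, the $\psi_c$ span a dense subspace of the continuous functions that vanish there. We can thus approximate $\sqrt{(1+\sigma_1^2)h}$ uniformly by a finite sum $G=\sum_k\gamma_k\psi_k$ of such functions. It remains to approximate $G^2/(1+\sigma_1^2)$.

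*Step 4: squaring.* Let $\xi$ consist of independent blocks from Step 3, one for each $\psi_k$, with statistics $\rho_k$. For $\lambda>0$ and fresh standard Gaussians $\omega_0,\omega_1$, put
$$\pi=\lambda\sum_k\rho_k+\omega_0,\qquad s=\lambda^2\sum_k\gamma_k\rho_k+\lambda^4\omega_1.$$
Let $\zeta$ consist of $\pi$, held by Agent 1, and the shares of $s$.

Given $Y$, the $\rho_k$ are independent with variances $\psi_k$. The report of $\pi$ therefore reduces the variance of $s$ by
$$\frac{\lambda^6G^2}{1+\sigma_1^2+\lambda^2\sum_k\psi_k}.$$
By (15), the remaining variance satisfies
$$V\le\lambda^4\sum_k\gamma_k^2\psi_k+\lambda^8\le C\lambda^4\tau+\lambda^8,$$
with $C$ independent of $\lambda$ and $\sigma$. Since (14) increases with $V$, the shares reduce it by at most
$$\frac{(C\lambda^4\tau+\lambda^8)^2}{\lambda^8+\tau}\le2\lambda^8(C^2\tau+1).$$
Hence $\lambda^{-6}\nu\to G^2/(1+\sigma_1^2)$ uniformly on $\Omega$ as $\lambda\downarrow0$. ∎

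### E. Proof of Lemma 5

Change coordinates in the state and in each control so that $W=I$ and $R=I$. If $x^+=0$, then $u=0$ and there is nothing to prove. Otherwise, scale so that $|x^+|=1$.

The first-order conditions read $B^\top x^+=-u-d$, where $d^j=B^{j\top}(W^j-I)x^+$. Thus $|d|\le\eta\sqrt{Ng'}=2\sqrt{\chi'}$. With $v=|u|$,
$$|x|\ge x^\top x^+=1-u^\top B^\top x^+\ge1+v^2-2\sqrt{\chi'}\,v.$$
Divide by $\sqrt{1+v^2}$ and call the right side $F(v)$. Then
$$F'(v)=\frac{v+v^3-2\sqrt{\chi'}}{(1+v^2)^{3/2}}.$$
So $F$ is minimized at the root $c$ of $c+c^3=2\sqrt{\chi'}$, where
$$F(c)=\frac{1-c^4}{\sqrt{1+c^2}}=\Lambda(\chi')^{-1/2}.$$
It follows that $1+v^2\le\Lambda(\chi')|x|^2$. ∎

### F. Proof of Thm. 3

The lower bound follows from Thm. 2 with $z=1+\Lambda(\chi)a^2+O(a^4)$.

For the upper bound, take $c$ from (10), and take $b_j$ from (12) with $\alpha=c^3/\sqrt N$. This is allowed because $c^3<\eta\sqrt{Ng}$. As in App. B, choose symmetric $P^j$ with $\|P^j-I\|\le\eta$ and $P^je_1=e_1-\eta b_j/\sqrt g$.

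The state is $(\zeta,\phi)\in\mathbb R^N\times\mathbb R^3$. Agent $i$ holds $\zeta^i$, and Agent 1 also holds $\phi$. The dynamics are
$$\zeta_{t+1}=w_t^\zeta,\qquad\phi_{t+1}=\zeta^1_te_1+\sum_jb_ju_t^j+w_t^\phi.$$
The noise coordinates are independent, with variance $1$ for $\zeta^1$ and variance $\omega>0$ elsewhere. Set
$$R^i=I,\qquad Q^i=\mathrm{diag}\{a^{-2}I,P^i\},\qquad Q=\mathrm{diag}\{a^{-2}I,I\}.$$
Then (4) and (5) hold.

At every step, (2) reads $u^j+b_j^\top P^j\phi^+=0$, with $\phi^+=\zeta^1e_1+\sum_lb_lu^l$. Lemma 5 with $x=0$ shows that this system is nonsingular. Using $c+c^3=\eta\sqrt{Ng}$, substitution confirms that its solution is
$$\phi^+=\frac{\zeta^1}{1-c^4}\,e_1,\qquad u^j=\frac{c}{\sqrt N}\cdot\frac{\zeta^1}{1-c^4}.$$
So the game is regular. The quadratic forms of $Z-Q$ and $A^\top ZA$ are $\Lambda(\chi)(\zeta^1)^2$ and $(\zeta^1)^2$, respectively.

The estimation error of $\zeta^1_t$ has variance $\sigma_1^2/(1+\sigma_1^2)$. Thus (7) gives
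$$J(0)=a^{-2}+\Lambda(\chi)+O(\omega),\qquad J(\sigma)=J(0)-(\Lambda(\chi)-1)\frac{\sigma_1^2}{1+\sigma_1^2}.$$
For fixed $a$, let $\omega\downarrow0$ and $\sigma_1\to\infty$. Then
$$\frac{J(\sigma)}{J(0)}\to\frac{1+a^2}{1+a^2\Lambda(\chi)}=1-(\Lambda(\chi)-1)a^2+O(a^4).\qquad∎$$
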